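# Exact Memory-Rate Tradeoff for Caching with Uncoded Placement above Sharp Popularity Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For caching with $N\ge3$ files, $K$ users, cache size $M$ and popularities $p_1\ge\dots\ge p_N$, we study the average rate minimized over all uncoded placements and all delivery schemes. We determine this minimum exactly in three regions. In each, it is attained by the Modified Coded Caching Scheme (MCCS) with a placement that ignores popularity.

- For any popularity distribution and all large $M$, it suffices that $KMp_N\ge(1+\varepsilon)\ln M$. The constant $1$ is best possible.
- For Zipf popularity with exponent $\theta<1$, it suffices that $KM/N\ge C/(1-\theta)$, where $C$ is an absolute constant. The order $1/(1-\theta)$ is best possible.
- For a fixed integer $t\ge0$, a fixed $r<t+2$, and large $K$ and $N/K$, it suffices that $p_1\le rp_N$ and $t\le KM/N\le t+1$. The constant $t+2$ is best possible.

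In particular, for large $K$ and $N/K$, a fixed popularity ratio below two can be ignored at every cache size. The third result cannot be obtained from the known permutation bound. We prove it with a stronger converse that charges each subfile a cost share along a monotone path.

## I. Introduction

Coded caching [1] stores pieces of files at the users so that one transmission can serve several requests. For equally popular files, the memory-rate tradeoff under uncoded placement is known exactly [2], [3]. It is attained by a symmetric placement together with the delivery scheme of Yu, Maddah-Ali and Avestimehr [2], often called the MCCS.

Much less is known under nonuniform popularity. File grouping [4] led to order-optimal schemes for Zipf distributions [5] and for arbitrary distributions [6]. In particular, uniform caching is order-optimal for Zipf exponents below one [5], and popularity $1/(KM)$ is the scale at which files become worth caching [6]. Other works optimize the placement for a fixed delivery scheme [7], [8]. Sahraei, Quinton and Gastpar [9] derived a permutation lower bound for uncoded placement and showed that it is tight for two files.

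Deng and Dong [10], [11] asked how close the optimized MCCS is to optimal. They wrote the permutation bound as a linear program, P1, and compared it with the MCCS for two users, and for distinct requests within the popularity-first placements. For more users with repeated requests, their numerical results often showed no gap. To our knowledge, no exact tradeoff for general $N$ and $K$ has been proved for Zipf popularity, or even for popularities within a fixed ratio.

In this paper, we prove such results and locate their limits. We allow arbitrary uncoded placements, arbitrary delivery and repeated requests. The main idea is to randomize the converse so that one unit of memory has exactly the same value for every file. For the first two regions in the abstract, a random ordering of the requested files achieves this. For the third, we show that no ordering can, and we replace orderings by monotone paths. We also obtain the exact rate when a library in the first region is extended by sufficiently rare files. Outside these cases, we do not determine the tradeoff.

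## II. System Model

A server holds $N\ge3$ independent files $W_1,\dots,W_N$, each of $F$ uniform bits. It reaches $K$ users over an error-free shared link. Each user stores at most $MF$ of the library's bits, where $0\le M\le N$. The users then make independent requests $d_1,\dots,d_K$, each with distribution $p_1\ge\dots\ge p_N>0$. We write $D$ for the set of requested files.

The server sends a message $X$ from which every user, with the help of its cache, recovers its file without error. Let $R^*(M)$ be the infimum of the average message length divided by $F$, over all $F$, placements and delivery schemes.

A bit is at *level* $l$ if exactly $l$ users store it. Let $x_{n,l}$ be the fraction of $W_n$ at level $l$. Every placement satisfies

$$\sum_l x_{n,l}=1,\qquad \sum_{n,l}l\,x_{n,l}\le KM. \tag{1}$$

## III. Symmetric Cache Placement for MCCS

Let $f_l(i)=\binom{K-i}{l}/\binom Kl$ be the probability that a random $l$-set of users avoids $i$ given users. It is convex in $l$, because it equals $\prod_{j=0}^{i-1}(K-l-j)_+/(K-j)$, a product of nonnegative nonincreasing convex functions.

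Suppose every file is split equally among all $l$-sets of users. For every demand, the MCCS then has rate $\sum_{i\le|D|}f_l(i)$ [2]. Its average rate is

$$R_l=\mathbb E\sum_{i=1}^{|D|}f_l(i)=\mathbb E\,\frac{\binom K{l+1}-\binom{K-|D|}{l+1}}{\binom Kl}. \tag{2}$$

Fix $t\in\{0,\dots,K-1\}$. We call the interval $tN/K\le M\le(t+1)N/K$ *segment $t$*. Put

$$a_i=f_t(i)-f_{t+1}(i)=\frac{i\,f_t(i)}{K-t},\qquad \Delta=R_t-R_{t+1}=\mathbb E\sum_{i\le|D|}a_i .$$

Memory sharing between levels $t$ and $t+1$ achieves

$$R_{\rm sym}(M)=R_t-(KM/N-t)\,\Delta . \tag{3}$$

This placement is popularity-first in the sense of [10] and needs no zero-padding. Hence, whenever $R^*=R_{\rm sym}$, the optimized MCCS of [10] is optimal.

The next lemma gives a necessary condition for this equality. Let $\rho=1-(1-p_N)^K$ be the probability that file $N$ is requested.

**Lemma 1.** If $N\rho<(t+1)\Delta$, then $R^*<R_{\rm sym}$ in the interior of segment $t$.

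*Proof.* Remove from all caches a small fraction $\delta$ of $W_N$ at level $t+1$. Use the freed memory to raise a fraction $\delta(t+1)/N$ of every file from level $t$ to level $t+1$. Run the MCCS with the removed bits replaced by zeros, and send those bits uncoded when $N\in D$. The average rate changes by $\delta\rho-\delta(t+1)\Delta/N<0$. ∎

If $K$ is fixed and $p_1\to0$, then all requests are distinct with probability tending to one. In that case

$$\Delta\to\sum_{i=1}^K a_i=\frac{K+1}{(t+1)(t+2)}. \tag{4}$$

## IV. Converse Bound for Uncoded Placement

**Definition 1 (Path rule).** A path rule on $D$ is a continuous path $(y_n(s))_{n\in D}$ whose coordinates are nondecreasing, start at $0$ and end at $1$. For nonempty $T\subseteq D$, let $s_T$ be the first time at which $\sum_{n\in T}y_n(s)=1$. The *share* of $n\in T$ is $\xi_n(T)=y_n(s_T)$.

The shares of every set sum to one. Such rules are known in economics as fixed-path rationing methods [12].

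Fix a placement and a demand. For each $n\in D$, choose a *leader* $k_n$ among the users who request $n$. For $n\in T\subseteq D$, let $W_n^T$ consist of the bits of $W_n$ that are stored by exactly the leaders $k_j$ with $j\in T\setminus\{n\}$. Non-leaders may or may not store them.

**Lemma 2 (Path bound).** For every path rule,

$$H(X)\ge\sum_{T}\sum_{n\in T}\xi_n(T)\,|W_n^T| .$$

*Proof.* List the nonempty subsets of $D$ as $T_1,T_2,\dots$ in nondecreasing order of $s_T$. Let $V_i=(W_n^{T_i})_{n\in T_i}$, and let $V_0$ contain all remaining library bits. The $V_i$ are independent. Put $I_i=I(X;V_i\mid V_0,\dots,V_{i-1})$, so that $\sum_{i\ge1}I_i\le H(X)$.

Fix $n\in D$ and $j\ge1$, and let $A=\{i\ge j:n\in T_i\}$. Every bit stored by $k_n$ lies in one of $V_0,\dots,V_{j-1}$, or in some $W_{n'}^{T_i}$ with $i\in A$ and $n'\ne n$. Since $k_n$ decodes $W_n$,

$$\sum_{i\in A}|W_n^{T_i}|\le I\big(X;(V_i)_{i\in A}\mid V_0,\dots,V_{j-1}\big)\le\sum_{i\in A}I_i .$$

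The second inequality uses the chain rule, and the fact that conditioning on further independent $V$'s cannot decrease any term.

Multiply by $y_n(s_{T_j})-y_n(s_{T_{j-1}})\ge0$, where $s_{T_0}=0$, and sum over $j$ and $n$. On the left, $|W_n^{T_i}|$ receives the coefficient $\xi_n(T_i)$. On the right, $I_i$ receives the coefficient $\sum_{n\in T_i}\xi_n(T_i)=1$. ∎

**Remark 1.** Raising the coordinates one at a time gives an *order rule*, in which the first member of $T$ has share one. For order rules, Lemma 2 is the acyclic bound used in [2], [3], [9], [10]. For other index coding converses beyond the acyclic bound, see [13].

We now draw the rule at random together with the demand. We require only that their joint law be invariant under permutations of the users. Each leader is chosen uniformly among the users requesting its file. Given $D$ and the rule, the leaders then form a uniformly random injection of $D$ into the users.

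For a set $\Lambda$ of $l$ users, define the *profile* of file $n$ by

$$C_n(l)=\mathbb E\Big[\mathbf 1\{n\in D,\ k_n\notin\Lambda\}\ \xi_n\big(\{n\}\cup\{j\in D:k_j\in\Lambda\}\big)\Big]. \tag{5}$$

By symmetry, it depends on $\Lambda$ only through $l$. We call $S_n=C_n(t)-C_n(t+1)$ the *slope* of file $n$.

**Lemma 3.** Suppose that a random rule satisfies:

- (i) $S_1=\dots=S_N$;
- (ii) $C_n(l)\ge C_n(t)-(l-t)S_n$ for all $n$ and $l$.

Then $R^*=R_{\rm sym}$ on segment $t$.

*Proof.* Averaging Lemma 2 shows that every scheme has average rate at least $\sum_{n,l}x_{n,l}C_n(l)$.

Given $D$ and the rule, the term $\xi_n(T)$ occurs in (5) with probability $\binom{K-|D|}{l+1-|T|}/\binom Kl$. This is the same for every $n\in T$. Since shares sum to one, Vandermonde's identity gives $\sum_nC_n(l)=R_l$. Thus $S_n=\Delta/N\ge0$ by (i).

Substituting (ii) and using (1) gives the lower bound (3). ∎

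For a random order rule,

$$C_n(l)=\mathbb E\big[\mathbf 1\{n\in D\}f_l(\mathrm{pos}(n))\big],$$

where $\mathrm{pos}(n)$ is the position of $n$ in the order. This profile is convex, so (ii) holds automatically.

## V. Memory-Rate Tradeoff Characterization

We apply Lemma 3 in three regions:

- *Region 1:* arbitrary popularity, with $p_N$ above a threshold.
- *Region 2:* Zipf popularity, where the threshold is smaller.
- *Region 3:* a bounded ratio $p_1/p_N$, where we find the critical ratio for each segment.

Regions 1 and 2 use only order rules, so P1 is also tight there. We have not optimized the unspecified constants. The case $M=N$ is trivial and is omitted.

### A. Equalizing the Slopes

In Subsections A–C, let $t=\lfloor KM/N\rfloor$, $q=t/(K-1)$ and $\mu=qN$. The hypotheses below all imply $K\ge2$. We have

$$\frac{t}{t+1}M\le\mu\le\frac{K}{K-1}M,\qquad K\ge t+1>KMp_N . \tag{6}$$

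Write $b_i=Ka_i=iw_i$, where

$$w_i=\frac{\binom{K-i}{t}}{\binom{K-1}{t}}=\prod_{j=1}^{i-1}\Big(1-\frac t{K-j}\Big)_+\le(1-q)^{i-1}.$$

The inequality $ix^{i-1}(x'-x)\le x'^{\,i}$ for $x'>x\ge0$ gives, for $q>0$ and $0<\delta<1$,

$$b_i\le\frac{(1-(1-\delta)q)^i}{\delta q}. \tag{7}$$

Independently mark the request of each user $k$ as *flat* with probability $p_N/p_{d_k}$. A user then makes a flat request for any given file with probability $p_N$. Let $U$ be the set of files that receive a flat request. Given its size, $U$ is a uniformly random set of files, and $\mathbb E|U|=N\rho$.

We order $D$ with $U$ first, followed by $D\setminus U$ in decreasing order of index. Define

$$e_n=\mathbb E\big[b_{\mathrm{pos}(n)}\mathbf 1\{n\in D\setminus U\}\big],\qquad G(u)=\min_{c\in\mathbb R}\sum_{i=1}^u|b_i-c|,\qquad G=\mathbb E\,G(|U|).$$

The next lemma orders $U$ so as to cancel the unequal terms $e_n$. Prescribing expected rewards through a random priority order is an idea familiar from reduced-form auctions [14].

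**Lemma 4.** If $\max_ne_n\le G/N$, then $R^*(M)=R_{\rm sym}(M)$.

*Proof.* Given $|U|=u$, pair the $\lfloor u/2\rfloor$ positions having the largest values of $b_i$ with the $\lfloor u/2\rfloor$ positions having the smallest. The differences within the pairs sum to $G(u)$.

Place the files of $U$ uniformly at random in positions $1,\dots,u$. If a pair holds files $n$ and $n'$, reassign them so that $n$ receives the larger value with probability $(1+\beta_n-\beta_{n'})/2$. Here $\beta\in[0,1]^N$ is a parameter with average $\bar\beta$.

A given pair of positions holds $\{n,n'\}$ with probability $2/(N(N-1))$. Therefore

$$KS_n=\frac1N\,\mathbb E\sum_{i\le|U|}b_i+\frac{G}{N-1}(\beta_n-\bar\beta)+e_n .$$

Choosing $\beta_n=1-(N-1)e_n/G$ makes all slopes equal. If $G=0$, they are already equal. Now apply Lemma 3. ∎

**Lemma 5.** For $3\le u\le K$, we have $G(u)\ge\min(u,1/q)^2/1600$.

*Proof.* The function $G(u)$ is nondecreasing, and $G(3)$ is the range of $b_1,b_2,b_3$. Since $b_1=1$ and $b_3\le\frac34b_2^2$, this range is at least $0.09$. This settles the case $\min(u,1/q)\le12$.

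Otherwise, let $v=\lfloor\min(u,1/(4q))\rfloor$. Then $v\ge3$ and $v\ge\min(u,1/q)/6$. For $i<v$, we have $(i+1)t/(K-i)\le1/3$ and $w_i\ge2/3$. Hence

$$b_{i+1}-b_i=w_i\Big(1-\frac{(i+1)t}{K-i}\Big)\ge\frac49 .$$

Thus $G(u)\ge G(v)\ge\frac49\lfloor v^2/4\rfloor$, which suffices. ∎

We use one standard fact [15]. When balls are thrown independently into bins, the indicators $J_j$ of nonempty bins are negatively associated. In particular, their covariances are nonpositive, and $\mathbb E\,x^{\sum_j J_j}\le\prod_j\mathbb E\,x^{J_j}$ for $0\le x\le1$.

Suppose $\mu\rho\ge16$. Then $\mathbb E|U|\ge16/q$, and Chebyshev's inequality gives $|U|\ge8/q$ with probability at least $1/2$. So $G\ge1/(3200q^2)$, and Lemma 4 yields

$$\mu\rho\ge16\quad\text{and}\quad q\mu\max_ne_n\le\frac1{3200}\quad\Longrightarrow\quad R^*(M)=R_{\rm sym}(M). \tag{8}$$

### B. Region 1: Arbitrary Popularity

**Theorem 1.** For every $\varepsilon\in(0,1)$ there is $M_\varepsilon$ such that the following hold. For any $N\ge3$, $K$ and popularity distribution, $R^*(M)=R_{\rm sym}(M)$ if either

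- (a) $Kp_N\ge10+2\ln\max(M,1)$, or
- (b) $M\ge M_\varepsilon$ and $KMp_N\ge(1+\varepsilon)\ln M$.

Conversely, for every $M\ge M_\varepsilon$ there is a system with $KMp_N=(1-\varepsilon)\ln M$ and $R^*(M)<R_{\rm sym}(M)$.

*Proof.* (a) Let $M_0=\max(M,1)$, so that $1-\rho\le e^{-10}/M_0^2$. By Markov's inequality, $|U|>4N/5$ with probability at least $1/2$, and on this event $|U|\ge3$. Also, $1/q\ge N/(2M_0)$ by (6). Lemma 5 gives

$$G\ge\frac{N^2}{12800M_0^2}.$$

Since $b_i\le i$, we have $e_n\le N(1-\rho)\le G/N$. Lemma 4 applies.

(b) As $M\to\infty$, (6) shows that $t\to\infty$ and $\mu=(1+o(1))M$, uniformly over the systems considered. Since $\rho\ge1-e^{-Kp_N}$, we get $\mu\rho\ge(1+\varepsilon-o(1))\ln M$.

Choose $\delta>0$ with $(1-\delta)(1+\varepsilon)>1$. Files outside $U$ have positions beyond $|U|$. So (7) and negative association give

$$q\mu e_n\le\frac\mu\delta\,\mathbb E\,(1-(1-\delta)q)^{|U|}\le\frac\mu\delta\,e^{-(1-\delta)\mu\rho}\longrightarrow0 .$$

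Now apply (8).

For the converse statement, take $N=\lfloor M\rfloor+1$, $K=N-1$ and $p_2=\dots=p_N=(1-\varepsilon)\ln M/(KM)$. Then $t=K-1$ and $R_{\rm sym}=(N-M)/N$.

Store $W_1$ entirely. Put a fraction $N-M$ of each other file symmetrically at level $K-1$, and the rest at level $K$. One XOR of length $(N-M)/(N-1)$ serves all users, and it is unnecessary if they all request file 1. The average rate is

$$(1-p_1^K)\,\frac{N-M}{N-1}.$$

For large $M$, we have $p_1^K=M^{-(1-\varepsilon)+o(1)}>1/N$, so this rate is below $R_{\rm sym}$. ∎

Together, (a) and (b) show that the whole curve is known once $Kp_N$ exceeds an absolute constant. For large $M$, condition (b) also covers systems with far fewer users than files.

The same argument handles an additional tail of rare files.

**Corollary 1.** Let $3\le N'<N$ and $M<N'$, and suppose that (a) or (b) holds with $p_{N'}$ in place of $p_N$. Define $t$, $\Delta'$ and $R'_{\rm sym}$ as before, using $N'$ and $D\cap\{1,\dots,N'\}$ in place of $N$ and $D$. If $Kp_{N'+1}\le\Delta'/N'$, then

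$$R^*(M)=R'_{\rm sym}(M)+\sum_{n>N'}\big(1-(1-p_n)^K\big).$$

*Proof.* The proof of Theorem 1 only needs the popularities to sum to at most one. It therefore gives a random order of the requested files among the first $N'$ in which every slope equals $\Delta'/N'$.

Append the requested files $n>N'$ to this order. Their profiles are convex, with $C_n(0)=\mathbb P(n\in D)\le\Delta'/N'$ and $C_n(1)\ge0$. Hence $C_n(l)\ge C_n(0)-l\Delta'/N'$. Summing as in Lemma 3 proves the lower bound.

For achievability, cache the first $N'$ files symmetrically and send the other requested files uncoded. In the coded phase, treat each user with $d_k>N'$ as requesting a cached file that is already in $D$. If there is no such file, skip the coded phase. ∎

### C. Region 2: Zipf Popularity

For Zipf popularity, the logarithm in Theorem 1 is unnecessary.

**Theorem 2.** Let $N\ge3$ and $p_n\propto n^{-\theta}$, where $\theta\ge0$. There is a constant $C_\theta$, depending only on $\max(\theta,1)$, such that

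$$KMp_N\ge C_\theta\quad\Longrightarrow\quad R^*(M)=R_{\rm sym}(M).$$

In particular, for $\theta<1$ it suffices that $KM/N\ge C/(1-\theta)$, with $C$ absolute.

Conversely, fix $\theta<1$ and $K>t$ with $t+2\le1/(1-\theta)$. Then $R^*<R_{\rm sym}$ in the interior of segment $t$ for all large $N$.

*Proof.* Let $z_n=\min(1,Kp_n)$, $c=\mu z_N$ and $\Theta=\max(\theta,1)$. We show that the hypotheses of (8) hold whenever $c\ge c_*$, for some $c_*\ge32$ depending only on $\Theta$. Since $\rho\ge z_N/2$, only the bound on $e_n$ needs proof.

This is enough for the first claim. If $M\ge2c_*$ and $KMp_N\ge2c_*$, then (6) gives $c\ge c_*$. If $M<2c_*$, then Theorem 1(a) applies once $KMp_N\ge2c_*(10+2\ln(2c_*))$.

*A bound on $e_n$.* Fix $n$ and put $Q=z_n/z_N\le(N/n)^\theta$. Call a request *active* if it is a flat request for a file $j<n$, or any request for a file $j>n$. When $n\in D\setminus U$, every file with an active request precedes $n$.

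Let $Y$ count the files that receive an active request from $K-1$ given users. For any nonincreasing function $\varphi$ with $\varphi(i)\ge b_i$, we have

$$e_n\le z_n\,\mathbb E\,\varphi(Y+1). \tag{9}$$

Indeed, the bound with factor $1$ is immediate. The bound with factor $Kp_n$ follows from a union bound over the user who requests $n$.

Put $L=(n-1)+\sum_{j>n}z_j/z_N$, so that $L\ge2N/3$. Since $1-(1-p)^{K-1}\ge\frac14\min(1,Kp)$, we have $\mathbb EY\ge z_NL/4$. Using (7) with $\delta=1/2$ in (9), and then negative association, gives

$$q\mu e_n\le2cQ\,e^{-cL/(8N)}. \tag{10}$$

Let $\gamma=\max(1-\theta,0)$. We distinguish two cases.

*Case 1: $Q^\gamma\le16$.* Let $n'=NQ^{-1/\Theta}\ge n$. For $j>n'$, we have $z_j/z_N=(N/j)^\theta\ge N/(16j)$. Summing over these $j$ gives

$$L/N\ge\tfrac1{16}\big(\Theta^{-1}\ln Q-\ln2\big).$$

Together with $L/N\ge2/3$, this yields $L/N\ge(1+\Theta^{-1}\ln Q)/19$. For $c\ge152\,\Theta$, the right side of (10) is therefore at most $2ce^{-c/152}$, which tends to zero as $c$ grows.

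*Case 2: $Q^\gamma>16$.* Now $0<\theta<1$, $z_N=Kp_N$ and $N^\gamma>16$. Comparing sums with integrals gives

$$Np_N\le\tfrac{16}{15}\gamma,\qquad \sum_{j\le n_0}p_j\le\tfrac{16}{15}(n_0/N)^\gamma$$

for every $n_0$. Take $n_0=\lfloor NQ^{-1/(2\theta)}\rfloor\ge n$. Then

$$\pi:=\sum_{j\le n_0}p_j+Kp_{n_0+1}\le\tfrac{16}{15}Q^{-\gamma/2}+Q^{-1/2}\le Q^{-\gamma/8}.$$

For each of the $Y$ files, mark one of its active requesters uniformly at random. By symmetry, $\mathbb E\,w_{Y+1}$ is the probability that $t$ given users among the $K-1$ are all unmarked.

If they are all unmarked, each of them requests either a file $j\le n_0$ or a file also requested by one of the other $K-1-t$ users. Conditioning on those other requests gives $\mathbb E\,w_{Y+1}\le\pi^t$.

Now use (9) with $\varphi(i)=Kw_i$. We have $qK\le2t$, $c\le3\gamma t$ and $1/\gamma\le Q$. Hence

$$q\mu e_n\le2t\,cQ\,\pi^t\le6(\gamma t)^2Q^{\,2-\gamma t/8}.$$

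Since $Q>16$ and $\gamma t\ge c/3$, this tends to zero uniformly as $c$ grows. The first claim follows.

The second claim follows from $Np_N\ge1-\theta$. For the converse, fix $K$ and let $N\to\infty$. Then $N\rho\to K(1-\theta)$, and Lemma 1 applies by (4). ∎

**Remark 2.** If instead $p_1\le rp_N$, then $Q\le r$, and (10) is at most $2cr\,e^{-c/12}$. Also, $Np_N\ge1/r$. The same proof therefore gives $R^*=R_{\rm sym}$ whenever $KM/N$ exceeds a constant depending only on $r$.

### D. Region 3: Bounded Popularity Ratio

We now determine the critical ratio for each segment.

**Theorem 3.** Fix an integer $t\ge0$ and a number $r\ge1$.

- (a) If $r<t+2$, there is $C=C(t,r)$ such that $R^*=R_{\rm sym}$ on segment $t$ whenever $C\le K\le N/C$ and $p_1\le rp_N$.
- (b) If $r>t+2$, let $p_1=\dots=p_{N-1}=rp_N$. For each $K>t$ and all large $N$, we have $R^*<R_{\rm sym}$ in the interior of segment $t$.

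Part (b) follows from Lemma 1 and (4), since $N\rho\to K/r$. Part (a) thus says that the test in Lemma 1 identifies the correct critical ratio.

For (a), label each file *high* or *low*, and fix a cap $\alpha\in[0,1]$. Consider the path that first raises all high coordinates together to $\alpha$, then all low coordinates together to $1$, and finally all high coordinates together to $1$. In a set with $i$ high and $j$ low members, the shares are as follows:

- a low member receives $(1-i\alpha)_+/j$;
- a high member receives $\min(\alpha,1/i)$ if $j\ge1$, and $1/i$ if $j=0$.

Consider a set of size $m$ containing a given member. Suppose each other member is independently high with probability $\sigma$. Let $u(m)$ be the expected share of the given member if it is high, and $v(m)$ if it is low. With $h=t+2$, put

$$s_u=h(h-1)\big(u(h-1)-u(h)\big),\qquad s_v=h(h-1)\big(v(h-1)-v(h)\big).$$

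**Lemma 6.** There is a continuous choice of cap $\alpha(\sigma)$, for $\sigma\in[0,1]$, such that:

1. each of $u$ and $v$ lies on or above the line through its values at $h-1$ and $h$;
2. $s_u\ge0$ and $s_v\ge\max(1,hs_u)$.

*Proof.* The function $(1-i\alpha)_+/j$ is a product of nonnegative nonincreasing convex functions of $i$ and of $j$. Its pure and mixed second differences are therefore nonnegative. So $v$ is convex for every $\alpha$.

Put $\eta=1-\sigma$, $\chi=(h-1)\eta$ and $\omega=\chi/(1+\chi)$. Write $\alpha=(1-g)/(h-1)$, with $g\in[0,1]$ to be chosen. If $(m-1)\alpha\le1$, which includes all $m\le h$, then

$$u(m)=\alpha+\sigma^{m-1}(1/m-\alpha). \tag{11}$$

This expression is convex on that range. Indeed, with $\psi(m)=1/m-\alpha$, its second difference at $m$ is $\sigma^{m-2}$ times

$$\sigma^2\big[\psi(m+1)-2\psi(m)+\psi(m-1)\big]+2\sigma\eta\big[\psi(m-1)-\psi(m)\big]+\eta^2\psi(m-1),$$

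and each term is nonnegative. From (11),

$$u(h-1)=\frac{1-gA}{h-1}\ \ \text{with } A=1-\sigma^t,\qquad s_u=\sigma^{t+1}+gh\eta\sigma^t\ge0 .$$

Since shares sum to one, $\sigma u(m)+\eta v(m)=1/m$, and so $\sigma s_u+\eta s_v=1$. For $\eta>0$, property 2 therefore follows from

$$s_u\le1/(1+\chi)=1-\omega. \tag{12}$$

For $\eta=0$, we take $g=0$. Then $u(m)=1/m$, $s_u=1$ and $s_v=h$, as required.

If $t=0$, take $g=0$ for all $\sigma$. Then $u(m)=\mathbb E[1/i]$ is convex, and $s_u=\sigma$ satisfies (12).

*Choice of the cap for $t\ge1$.* For $0<\sigma<1$, equality holds in (12) when $g$ equals

$$g_*=\frac{\sigma^{-t}-\sigma(1+\chi)}{h\eta(1+\chi)}=\frac\omega2\,B,\qquad B\ge1+\frac\zeta3+\frac{\zeta^2}{12},\quad\zeta=t\eta .$$

The bound on $B$ comes from expanding $(1-\eta)^{-t}$ in powers of $\eta$. Take $g=\min(g_*,1)$. This extends continuously to $g=0$ at $\sigma=1$ and to $g=1$ at $\sigma=0$, and (12) holds throughout.

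If $g=1$, then (11) holds for all $m$, and we are done. Assume from now on that $g=g_*<1$.

We claim that $AB\ge\chi/2$. For $t=1$, this holds because $A=\chi/2$ and $B\ge1$. For $t\ge2$, we have $\chi/2\le3\zeta/4$, and

$$A\ge1-e^{-\zeta}\ge\frac{\zeta}{1+\zeta/2+\zeta^2/12},\qquad B\ge\frac34\Big(1+\frac\zeta2+\frac{\zeta^2}{12}\Big).$$

The claim follows, and with it

$$\Gamma:=hgA\ge h\omega\chi/4 . \tag{13}$$

*Large sets.* It remains to prove property 1 for $u$ when $(m-1)\alpha>1$. Write $m=h+k$, where $k\ge1$, and put $\kappa=k-\omega$. Here

$$u(m)\ge\frac{\sigma^{m-1}}m+\frac{1-\sigma^{m-1}}{m-1}\ge\frac1{m-1+\sigma^{m-1}}\ge\frac1{h+\kappa},$$

by Jensen's inequality and $\sigma^{m-1}\le\sigma^{h-1}\le1-\omega$. After multiplication by $h(h-1)$, this lower bound equals

$$h-1-\kappa+\frac{\kappa(\kappa+1)}{h+\kappa},$$

while the line equals $h-\Gamma-(k+1)(1-\omega)$. So we must show

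$$\Gamma+\frac{\kappa(\kappa+1)}{h+\kappa}-k\omega\ge0 . \tag{14}$$

If $k=1$ and $\omega\ge4/7$, then $\chi\ge4/3$, and (13) gives $\Gamma\ge\omega$. So (14) holds in this case.

Otherwise, substitute (13) into (14) and multiply by $h+\kappa$. The left side is then at least

$$\frac{(h\omega)^2}{4(1-\omega)}+(1-\omega)\kappa(\kappa+1+\omega)-h\omega\Big(\kappa+\omega-\frac{\kappa\chi}4\Big).$$

Apply the arithmetic-geometric mean inequality to the first two terms, and note that $\kappa\chi\ge k\omega$. It then suffices that

$$\kappa+\omega-k\omega/4\le\sqrt{\kappa(\kappa+1+\omega)} .$$

For $k\ge2$, this holds because $\kappa\ge1$ gives $(\kappa+\omega/2)^2\le\kappa(\kappa+1+\omega)$. For $k=1$ and $\omega<4/7$, it holds because $(1-\omega/4)^2\le1-\omega/4\le2(1-\omega)$. ∎

*Proof of Theorem 3(a).* Fix $\delta\in(0,1)$ with $(1-\delta)(1-r/h)>r\delta$.

For $\lambda\in[0,1]^N$, label each file $n$ high with probability $\lambda_n$, independently. Put $\sigma=\sum_np_n\lambda_n$. With probability $1-\delta$, use the path above with cap $\alpha(\sigma)$. With probability $\delta$, raise all coordinates together, which gives equal shares.

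*Approximating the profiles.* Define

$$c_n(l)=(1-\delta)\big[\lambda_nu(l+1)+(1-\lambda_n)v(l+1)\big]+\frac\delta{l+1}.$$

In (5), sum over the $K-l$ possible leaders $k\notin\Lambda$, and condition on $d_k=n$. Except with probability at most $(l+1)Kp_1$, no user in $\Lambda\cup\{k\}$ shares its request with another user. On that event, these users are all leaders, and their files have independent labels.

Giving these users independent labels in all cases would produce the expected share $c_n(l)$. Since shares lie in $[0,1]$ and $p_1\le r/N$,

$$\Big|\frac{C_n(l)}{Kp_n}-c_n(l)\Big|\le\frac lK+(l+1)Kp_1\le\frac{(l+1)(1+r)}C . \tag{15}$$

Consequently,

$$\frac{h(h-1)S_n}{Kp_n}=(1-\delta)\big[\lambda_ns_u+(1-\lambda_n)s_v\big]+\delta+o(1), \tag{16}$$

where $o(1)\to0$ as $C\to\infty$, uniformly in $n$, $\lambda$ and the popularity distribution.

*Condition (ii).* For large $C$, we have $S_n\ge Kp_n\delta/(2h^2)$ and $C_n(t)\le Kp_n$. The right side of (ii) is thus negative for $l>t+2h^2/\delta$.

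For the finitely many remaining $l$, Lemma 6 shows that $c_n(l)$ exceeds the line through $c_n(t)$ and $c_n(t+1)$ by at least

$$\delta\,\frac{(l-t)(l-t-1)}{(l+1)(t+1)(t+2)} .$$

This margin is positive for $l\notin\{t,t+1\}$, and it absorbs the errors in (15) when $C$ is large. At $l=t$ and $l=t+1$, (ii) is an identity. So (ii) holds for every $\lambda$.

*Condition (i).* The slopes are continuous in $\lambda$ and sum to $\Delta$. By Brouwer's theorem, the map

$$\lambda_n\mapsto\min\big\{1,\,(\lambda_n+S_n-\Delta/N)_+\big\},\qquad n=1,\dots,N,$$

has a fixed point. Suppose the slopes are unequal there. Then some $n$ and $n'$ satisfy $S_n>\Delta/N>S_{n'}$, which forces $\lambda_n=1$ and $\lambda_{n'}=0$. By (16) and Lemma 6,

$$\frac{h(h-1)(S_{n'}-S_n)}{Kp_N}\ge(1-\delta)(s_v-rs_u)-r\delta-o(1)\ge(1-\delta)\Big(1-\frac rh\Big)-r\delta-o(1).$$

The right side is positive for large $C$, a contradiction. Hence the slopes are equal, and Lemma 3 completes the proof. ∎

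**Corollary 2.** For every $r<2$ there is $C$ such that, if $C\le K\le N/C$ and $p_1\le rp_N$, then $R^*(M)=R_{\rm sym}(M)$ for all $M\in[0,N]$. The statement is false for every $r>2$.

*Proof.* Remark 2 covers all segments beyond an index depending only on $r$. Theorem 3(a) covers the finitely many others. The last claim is Theorem 3(b) with $t=0$. ∎

## VI. Comparison with the Permutation Bound

In our notation, the lower bound P1 of [9], [10] minimizes

$$\mathbb E\max_{\pi}\sum_{i=1}^{|D|}\sum_lx_{\pi(i),l}\,f_l(i)$$

subject to (1), where $\pi$ ranges over the orderings of $D$. It cannot prove Theorem 3.

**Proposition 1.** Let $t\ge1$ and

$$(t+2)\Big(\frac t{t+1}\Big)^t<r<t+2,\qquad p_1=\dots=p_{N-1}=rp_N .$$

For each sufficiently large $K$ and all sufficiently large $N$, the value of P1 is strictly below $R^*=R_{\rm sym}$ in the interior of segment $t$.

*Proof.* Theorem 3 gives $R^*=R_{\rm sym}$. Start from the symmetric placement, at which the objective of P1 equals $R_{\rm sym}$. Lower a small fraction $\delta$ of $W_N$ from level $t+1$ to level $t$. Raise a fraction $\delta/N$ of every file from level $t$ to level $t+1$.

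The objective changes by at most $\delta(\rho\max_ia_i-\Delta/N)$. Since $f_t(i)\le(1-i/K)^t$,

$$\max_ia_i\le\frac K{K-t}\cdot\frac{t^t}{(t+1)^{t+1}} .$$

By (4) and $N\rho\to K/r$, the change is negative for large $K$ and $N$. ∎

The table evaluates the two thresholds on $p_1/p_N$.

| Segment $t$ | 1 | 2 | 3 | 4 | 9 |
|---|---|---|---|---|---|
| Critical ratio for the MCCS, $t+2$ | 3 | 4 | 5 | 6 | 11 |
| Ratio beyond which P1 can fall below $R_{\rm sym}$ | 1.50 | 1.78 | 2.11 | 2.46 | 4.26 |

The quotient of the two rows tends to $e$. Between the thresholds, the systems of Proposition 1 show a gap between the optimized MCCS and P1. That gap comes entirely from the lower bound.

## VII. Conclusion

We determined the exact average rate under uncoded placement in three regions with nonuniform popularity. For arbitrary popularity and large $M$, the symmetric MCCS is optimal above the worst-case threshold $p_N\sim\ln M/(KM)$. For Zipf popularity with a fixed exponent, a constant multiple of $1/(KM)$ suffices. For large $K$ and $N/K$, the critical popularity ratio on a fixed segment $t$ is $t+2$, and proving this requires a converse beyond the permutation bound. The general tradeoff below these thresholds remains open.
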